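# Information-Theoretic Bounds on the Metadata Cost of Shared Memory Emulation

Claude

*Autonomous unpublished manuscript*

## Abstract

Cadambe, Wang and Lynch measure the storage cost of a server by the logarithm of its number of states. This measure charges for timestamps as well as for data. Their bounds, however, describe only its growth with the length of the stored values. We ask what the remaining bits cost when there are many writers.

We study deterministic emulations of a register with $n$ writers, one reader and values in a finite set $\mathcal V$. There are $N$ servers, of which $f\ge1$ may crash. Servers answer client requests by arbitrary read-modify-write steps and do not gossip. Operations of non-failed clients must terminate, however many other clients fail. Clients are called *stateless* if they remember nothing once their operations and requests have finished. We prove the following.

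- Every weakly regular emulation, even of one bit, has total storage cost at least $\frac f2\log_2\frac{n}{N-f+1}$.
- If its clients are stateless and each write issues at most $r$ requests, the cost is at least $(n/2r)^{1/4}-1$.
- Every atomic emulation with stateless clients has cost at least $\min\{|\mathcal V|/8,\,(n/36)^{1/7}\}-1$, with no restriction on coding or on the number of phases. Weak regularity together with eventual consistency suffices in place of atomicity.
- For fixed $f$ and $N\ge 2f+1$, there is a weakly regular, eventually consistent emulation with stateless clients and cost $O(|\mathcal V|\log (n+1))$.

Thus, with $n\ge|\mathcal V|^7$ stateless writers and a stateless reader, the cost of an atomic register is exponential in the length of a value.

## 1 Introduction

The algorithm of Attiya, Bar-Noy and Dolev [5] emulates a read-write register on crash-prone servers by storing each value with a timestamp. Later work reduced the space taken by the values through erasure coding. Cadambe, Wang and Lynch [8] and Spiegelman, Cassuto, Chockler and Keidar [16] proved limits on such savings. Their bounds are multiples of $\log|\mathcal V|$, with a factor that depends on the number of servers, failures and concurrent writes.

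Algorithms in this area are usually analyzed with the timestamps left out; see, for example, [19]. The definition of cost in [8] makes no such exception, because it counts server states. Under that definition an algorithm with unbounded timestamps has infinite cost. Bounded timestamps repair this for a fixed set of clients, and their size then vanishes into a term $o(\log|\mathcal V|)$. That term does not show how the cost depends on the number of writers.

There is a specific reason to expect a dependence. A write cannot wait for every server, so it may return while one of its requests is still in transit. Each writer can leave such a request behind, even if no two operations ever overlap. A finite-state server must later distinguish these leftovers from the requests of a current write.

We bound the memory needed for this task. For a one-bit weakly regular register it is logarithmic in the number of writers. For larger atomic registers with many stateless clients, it is at least linear in the *number* of values.

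## 2 Summary of Results and Related Work

We first describe the set-up, then pose two questions and summarize the answers. We end with a comparison to earlier bounds.

### 2.1 Set-up

We use the cost measure and the termination requirement of [8]. Communication follows the request–response pattern: each server is a crash-prone read-modify-write object, as in [16]. This excludes server gossip, which some results of [8] allow. We make no distinction between data and metadata, and no assumption about how either is encoded.

### 2.2 Motivation and Summary: Theorems 4.1 and 5.1

**Motivation.** If objects may be arbitrarily large, $2f+1$ read-modify-write objects support any number of writers [5, 9]. To isolate the cost of metadata, consider the smallest possible register.

> **Question 1:** How many bits must the servers store to emulate a single bit with $n$ writers?

**Summary.** For fixed $N\ge2f+1$ and weak regularity, the answer is $\Theta(\log n)$. The lower bound is Theorem 4.1, which allows clients unlimited memory. It also shows that finite-state servers cannot support infinitely many writers. The upper bound is a special case of Theorem 6.1.

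The algorithm of Theorem 6.1 has stateless clients, but a write issues a number of requests linear in $n$. Theorem 5.1 shows that this is nearly necessary. With stateless clients, $O(\log n)$ bits require $\Omega(n/\log^4 n)$ requests per write, and a constant number of requests requires $\Omega(n^{1/4})$ bits.

### 2.3 Motivation and Summary: Theorems 5.2 and 6.1

**Motivation.** A timestamp is normally attached to a value without regard to its contents. This suggests that the costs of data and metadata should simply add.

> **Question 2:** For fixed $N$ and $f$, do $O(\log|\mathcal V|+\log n)$ bits suffice?

**Summary.** For atomic registers with stateless clients, they do not. Theorem 5.2 gives a lower bound of $\Omega(\min\{|\mathcal V|,n^{1/7}\})$. It uses only two consequences of atomicity: weak regularity and eventual consistency.

Theorem 6.1 achieves these two properties with

$$O\big(\min\{|\mathcal V|\log(n+1),\ n+\log|\mathcal V|\}\big)$$

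bits. For this specification and $n\ge|\mathcal V|^7$, the bounds agree up to a factor $O(\log n)$. We do not claim that the algorithm is atomic.

### 2.4 Comparison with Earlier Bounds

For fixed $N$, the bounds of [8, 16] are $O(\log|\mathcal V|)$. We know of no earlier bound for unrestricted read-modify-write servers that is superlinear in $\log|\mathcal V|$, or that grows with $n$ in executions without overlapping operations.

The closest work on leftover requests is by Aguilera, Englert and Gafni [4] and by Chockler and Spiegelman [9]. They show that the number of crash-prone *read-write* base registers must grow with the number of writers. We borrow their method of completing a write while withholding a request. Their proofs use the fact that a pending write overwrites its register unconditionally, whereas our servers can inspect a request and reject it.

Bounds exponential in the value length were proved by Berger, Keidar and Spiegelman [6] and by Wei and Yavari [18]. There, a reader must assemble a value from several objects, and the exponential cost requires readers that are invisible or numerous. We have one reader, it may modify the servers, and a server may hold a whole value. The bounds for timestamp systems [11] and for detecting recurring states [3] concern other specifications, which a register emulation need not meet.

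Two further ideas come from elsewhere. Replaying old packets, and counting copies to defeat replay, are techniques from data-link protocols [2, 10]. The halving argument in Lemma 5.6 is modeled on Stoeckl's lower bound for finding a missing item in a stream [17].

## 3 Preliminaries

There are servers $1,\dots,N$ and $n+1$ clients: $n$ writers and one reader. The value set $\mathcal V$ has at least two elements, including the initial value $v_0$. We assume $1\le f<N$. Logarithms are to base 2.

Clients send requests to servers over asynchronous channels. A server handles a request in one step, in which it changes its state and sends one response to the client. A client reacts to an invocation or a response by changing its state. If it has an operation in progress, it may also issue finitely many requests and may return. Each client has at most one operation in progress.

All transitions are deterministic. Clients have distinct identities and may run different programs. Messages and client states may be arbitrarily large.

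*Liveness.* Any number of clients may crash. An execution is *fair* if every request from a non-failed client to a non-failed server is delivered, and so is its response. In a fair execution with at most $f$ server failures, each operation of a non-failed client must return. All algorithms in this paper satisfy this requirement.

*Safety.* One operation *precedes* another if it returns before the other is invoked. We regard $v_0$ as written by an initial write that precedes all operations.

- **Weak regularity** [14]. Each read that returns gives the value of some write $w$ invoked before the read returned, such that no other write both follows $w$ and precedes the read.
- **Eventual consistency.** If infinitely many writes return, then a value that is written only finitely often is returned by only finitely many reads.

Atomicity implies both properties. For the second, if two reads of a value are separated by a complete write of another value, atomicity forces them to read from different writes.

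A request is *outstanding* until its response reaches the client. A client is *idle* if it has no operation in progress and no outstanding request. To *serve* a request is to deliver it and then immediately deliver its response. To *pause* a client is to delay all its messages.

**Lemma 3.1.** *Consider a finite execution, a non-failed client $x$, and a set $J$ of at most $f$ servers that includes all failed servers. Suppose we serve the requests of $x$ to servers outside $J$, oldest first, and do nothing else. Then any operation in progress at $x$ returns. If $J=\emptyset$, then $x$ becomes idle.*

*Proof.* This schedule is fair for the execution in which $J$ and all other clients fail, so the operation returns. Afterwards $x$ issues no requests, and only finitely many remain outstanding. ∎

### Storage Cost

Let $\mathcal S_j$ be the set of states of server $j$. Following [8], for an algorithm $A$ we put

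$$\mathit{MaxStorage}(A)=\max_j\log|\mathcal S_j|,\qquad \mathit{TotalStorage}(A)=\sum_j\log|\mathcal S_j|.$$

In the lower bounds we may assume that these quantities are finite.

## 4 A Lower Bound for Arbitrary Clients

### 4.1 Statement of Theorem 4.1

**Theorem 4.1.** *Let $A$ be weakly regular. For every set $\mathcal N$ of $N-f+1$ servers,*

$$\sum_{j\in\mathcal N}|\mathcal S_j|\,(|\mathcal S_j|-1)\ \ge\ n.$$

**Corollary 4.2.** *Every weakly regular algorithm $A$ satisfies*

$$\mathit{MaxStorage}(A)\ge\frac12\log\frac n{N-f+1},\qquad \mathit{TotalStorage}(A)\ge\frac f2\log\frac n{N-f+1}.$$

*Proof of Corollary 4.2.* Let $\mathcal N$ consist of the $N-f+1$ servers with the fewest states. The largest of them has at least $\sqrt{n/(N-f+1)}$ states. So does each of the $f-1$ servers outside $\mathcal N$. ∎

### 4.2 Informal Proof Sketch

We collect leftover requests, one for each state transition. A write that changes the value must use a transition that we have not collected, since otherwise we could imitate the write without invoking it. Each writer therefore adds one transition to the collection.

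### 4.3 Formal Proof of Theorem 4.1

Let the $f-1$ servers outside $\mathcal N$ fail at the start, and fix $v_1\ne v_0$. A *transition* is a triple $(j,s,s')$ with $j\in\mathcal N$ and distinct $s,s'\in\mathcal S_j$.

We construct executions $\alpha_0,\dots,\alpha_n$. In $\alpha_i$, writers $1,\dots,i$ have each completed one write, in sequence, with values $v_1,v_0,v_1,\dots$. No other client has acted. There is also a set $E_i$ of $i$ transitions. For each $(j,s,s')\in E_i$, a different writer has an undelivered request that would take server $j$ from $s$ to $s'$. We begin with $E_0=\emptyset$.

Given $\alpha_{i-1}$, let writer $i$ write the next value $u$ alone. Serve its requests to $\mathcal N$ oldest first until it returns, and call the resulting execution $\beta$.

Suppose every server state change during this write is in $E_{i-1}$. The successive states of each server then form a walk along transitions of $E_{i-1}$. Shorten each walk to a simple path, which uses no transition twice. Starting from $\alpha_{i-1}$, deliver the withheld requests along these paths. This gives an execution $\beta'$ with the same server states as $\beta$, in which writer $i$ never acted.

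Now run a read alone after each of $\beta$ and $\beta'$, with the same schedule. The reader has not acted before, so both reads return the same value. Weak regularity requires $u$ after $\beta$ and the previous value after $\beta'$, a contradiction.

Hence some request of writer $i$ causes a transition $(j,s,s')\notin E_{i-1}$. Follow $\beta$ until just before that request is served. Then complete the write without serving any more requests to $j$. Lemma 3.1 permits this, since $j$ and the failed servers number $f$. The result is $\alpha_i$, with $E_i=E_{i-1}\cup\{(j,s,s')\}$.

The set $E_n$ contains $n$ distinct transitions, which proves the theorem. ∎

## 5 Lower Bounds for Stateless Clients

### 5.1 Protocol Assumption

**Assumption (stateless clients).** *Every idle client is in its initial state.*

The initial state may depend on the client's identity. A client may remember anything while it has an operation in progress or a request outstanding. It may also forward the values of other clients. The usual multi-writer version of [5], which obtains a timestamp by querying a majority, can be run with stateless clients.

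### 5.2 Statements of Theorems 5.1 and 5.2

**Theorem 5.1.** *Let $A$ be weakly regular and have stateless clients. If every write issues at most $r\ge1$ requests, then*

$$\mathit{TotalStorage}(A)\ \ge\ \Big(\frac n{2r}\Big)^{1/4}-1.$$

**Theorem 5.2.** *Let $A$ have stateless clients. Suppose $A$ is atomic or, more generally, weakly regular and eventually consistent. Then*

$$\mathit{TotalStorage}(A)\ \ge\ \min\Big\{\frac{|\mathcal V|}8,\ \Big(\frac n{36}\Big)^{1/7}\Big\}-1.$$

### 5.3 Informal Proof Sketch

There are now too many transitions to collect. Instead, we take pieces of different executions that start from one server state $h$. We pause the clients that are about to perform a piece, bring the servers back to $h$, and prepare the next piece. Finally we release the pieces in sequence. This must not make an overwritten value readable.

The algorithm may defend itself by never returning to $h$. We show that it cannot keep doing so. A few such refusals halve the set of reachable states, and that set cannot become empty. Hence there is a state $h$ from which no such forgery exists.

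The *level* of a value at a state measures how many pieces are needed to forge it from there. We ignore forgeries that depend on a small set of special clients, such as those whose identities the servers currently remember. A step of any other client lowers the level by at most one. This gives Theorem 5.1.

For Theorem 5.2, an arbitrarily long stretch of work by writers of *other* values counts as a single piece. We can therefore hold each value near a level of our choice by delaying its writers. Liveness forces all the levels down to their chosen targets at the same time. Different choices give different server states.

### 5.4 Formal Proofs

Let $\Sigma=\prod_j\mathcal S_j$. In this section, a *state* is an element of $\Sigma$. Put

$$b=\lfloor \mathit{TotalStorage}(A)\rfloor+1,$$

so that $|\Sigma|<2^b$ and $\mathit{TotalStorage}(A)\ge b-1$.

#### 5.4.1 Runs, Moves and Chains

In a *solo read*, the idle reader invokes a read, and we serve its requests oldest first until it is idle again. The returned value and the resulting state depend only on the starting state $\sigma$. We denote the value by $\mathrm{read}(\sigma)$. By Lemma 3.1, it is defined at every state reached in a failure-free execution with the reader idle.

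A *base* is a pair $(P,h)$, where $P$ is a set of writers and some failure-free execution ends in state $h$ with $P$ and the reader idle. The following notions are relative to a base.

A *crew* is a set $C\subseteq P$ with a value $v_x\ne v_0$ assigned to each $x\in C$. A *turn* of $x$ has three parts:

1. A solo read is performed.
2. If $x$ is idle, it invokes a write of $v_x$.
3. The oldest outstanding request of $x$, if any, is served.

A *run* of $C$ is a sequence of turns of its members, starting from $h$ with $C$ and the reader idle.

Fix a set $W\subseteq\mathcal V\setminus\{v_0\}$.

**Definition 5.3 (Moves and chains).** A *$W$-move* is a finite sequence of consecutive turns in a run of a crew $C$, such that either it is a single turn or all writers taking turns in it have values outside $W$. These writers are its *actors*.

A *$W$-chain from $\sigma$* is a sequence of $\ell\ge0$ $W$-moves, with crews $C_i$ and sets of actors $F_i$, such that:

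- the first move starts at $\sigma$, and each later move starts at the state where the previous one ended;
- $C_i\cap F_{i'}=\emptyset$ whenever $i<i'$.

The chain *yields* $v$ if a solo read at its final state returns $v$. It *avoids* a set $Y$ if none of its actors belongs to $Y$.

Different moves in a chain may come from different runs.

**Definition 5.4 (Clean).** A finite execution or execution fragment is *$W$-clean* if:

- it contains no failures;
- every write invoked in it with a value in $W\cup\{v_0\}$ returns in it;
- every write in it with a value in $W$ precedes a write of $v_0$ in it.

A concatenation of $W$-clean fragments is $W$-clean. Weak regularity gives the following fact.

> $(\ast)$ If a $W$-clean execution is extended without invoking a write of a value in $W$, then no read invoked in the extension returns a value in $W$.

**Definition 5.5 (Secure).** A base $(P,h)$ is *$W$-secure* if:

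1. some $W$-clean execution ends in state $h$ with $P$ and the reader idle;
2. no $W$-chain from $h$ yields a value in $W$.

#### 5.4.2 Existence of a Secure Base

**Lemma 5.6.** *Let $P_1,\dots,P_{b^2}$ be disjoint sets of writers whose union omits at least one writer. For every $W\subseteq\mathcal V\setminus\{v_0\}$, there are an index $a$ and a state $h$ such that $(P_a,h)$ is a $W$-secure base.*

*Proof.* Suppose not. Throughout the proof, "clean" means $W$-clean.

For $0\le a\le b^2$, let $D_a$ be the nonempty set of writers outside $P_1\cup\dots\cup P_a$. Consider clean fragments that start in state $\sigma$ with $D_a$ and the reader idle, involve no other clients, and end with the reader idle. Let $R_a(\sigma)$ be the set of their final states. This set contains $\sigma$. Because clients are stateless, it depends only on $a$ and $\sigma$.

Call an execution *$a$-ready* if it is clean and ends with $D_a$ and the reader idle. If it ends in state $\sigma$, we write $R_a(\alpha)$ for $R_a(\sigma)$, where $\alpha$ is the execution.

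**Claim.** *Let $1\le a\le b^2$, let $\alpha$ be $(a-1)$-ready, and let $h\in\Sigma$. Then $\alpha$ has an $a$-ready extension $\alpha'$ with*

$$R_a(\alpha')\subseteq R_{a-1}(\alpha)\setminus\{h\}.$$

*Proof of the claim.* A *continuation* is an $a$-ready execution obtained from $\alpha$ by appending a clean fragment involving only $D_{a-1}$ and the reader. In particular, $\alpha$ is a continuation. By concatenation, every continuation $\alpha'$ satisfies $R_a(\alpha')\subseteq R_{a-1}(\alpha)$.

Suppose that $h\in R_a(\alpha')$ for every continuation $\alpha'$. Then from any continuation we can *go to $h$* by a clean fragment of $D_a$ and the reader. Going to $h$ from $\alpha$ shows that $(P_a,h)$ satisfies condition 1 of Definition 5.5. This base is not secure, so some $W$-chain from $h$ yields a value $v\in W$. Let its crews be $C_1,\dots,C_\ell$ and its sets of actors be $F_1,\dots,F_\ell$.

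Starting from $\alpha$, perform the following steps for $i=\ell,\ell-1,\dots,1$.

1. Go to $h$.
2. Execute the run containing the $i$th move, up to the start of that move. This is possible because $C_i$ is idle: the only members of $P_a$ that may not be idle are in $F_{i+1}\cup\dots\cup F_\ell$, which is disjoint from $C_i$.
3. If all actors of the move have values outside $W$, pause them. Otherwise the move is a single turn of a writer $x$ with $v_x\in W$. In that case, invoke its write if it is idle. Let $q_i$ be the request that the turn would serve, addressed to server $j$. Apply Lemma 3.1 with $J=\{j\}$, so that the write returns while $q_i$ is undelivered. Then pause $x$. If there is no request $q_i$, then $x$ is already idle.
4. By Lemma 3.1, let every member of $(C_i\setminus F_i)\cup D_a$ become idle. Then let a member of $D_a$ write $v_0$ and become idle.

After step 4, all unfinished writes have values outside $W\cup\{v_0\}$. Every write of a value in $W$ precedes the last write of $v_0$. We therefore have a continuation again, and the next iteration can begin.

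After the last iteration, go to $h$ once more. The execution so far is clean. Now replay the moves in the order $1,\dots,\ell$. If the actors of a move have values outside $W$, they were paused exactly at its start, and we repeat their turns. For any other move, we perform a solo read and serve $q_i$, if it exists.

By determinism, each replay starts and ends in the same states as the original move. A final solo read therefore returns $v$. No write of a value in $W$ was invoked during the replay, so this contradicts $(\ast)$. Some continuation thus has $h\notin R_a(\alpha')$, proving the claim.

*Proof of the lemma, continued.* Let $\alpha$ be $a$-ready, with $a+b\le b^2$, and put $X=R_a(\alpha)$. Choose $h_1,\dots,h_b$ independently and uniformly from $X$.

A set containing more than half of $X$ misses all these states with probability less than $2^{-b}$. There are fewer than $2^b$ sets of the form $R_{a+b}(\sigma)$. We can therefore fix $h_1,\dots,h_b$ so that each such set containing more than half of $X$ contains some $h_i$.

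Apply the claim to $h_1,\dots,h_b$ in succession. We obtain an $(a+b)$-ready execution $\alpha'$ with

$$R_{a+b}(\alpha')\subseteq X\setminus\{h_1,\dots,h_b\}.$$

The choice of the $h_i$ implies $|R_{a+b}(\alpha')|\le|X|/2$.

Start with the empty execution and repeat this halving $b$ times. The result is a nonempty set of size at most $|\Sigma|/2^b<1$, a contradiction. ∎

#### 5.4.3 Levels

Fix a $W$-secure base $(P,h)$, a value $v\in W$, and positive integers $m$ and $L$. From now on, all crews have at most $m$ members.

**Definition 5.7 (Guards and levels).** For $0\le t\le L$, a *$t$-guard* of a state $\sigma$ is a set $Y\subseteq P$ such that:

- $|Y|\le(L-t)m$;
- no $W$-chain from $\sigma$ with at most $t$ moves both avoids $Y$ and yields $v$.

The *level* $\lambda(\sigma)$ is the largest $t$ for which $\sigma$ has a $t$-guard. We fix one such guard and call it $Y(\sigma)$. If there is no guard, we put $\lambda(\sigma)=-1$ and $Y(\sigma)=\emptyset$.

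This definition ranges over all crews in $P$. The guards are therefore fixed before we choose a particular crew below.

**Lemma 5.8.**

1. *$\lambda(h)=L$.*
2. *If $\lambda(\sigma)\ge0$, a solo read at $\sigma$ does not return $v$.*
3. *If a $W$-move leads from $\sigma$ to $\sigma'$ and has no actor in $Y(\sigma)$, then $\lambda(\sigma')\ge\lambda(\sigma)-1$.*

*Proof.* By security, $\emptyset$ is an $L$-guard of $h$. Part 2 holds because the empty chain avoids every set.

For part 3, we may assume $t=\lambda(\sigma)\ge1$. Let $C$ be the crew of the move. We show that $Y'=Y(\sigma)\cup C$ is a $(t-1)$-guard of $\sigma'$. Its size is at most $(L-t+1)m$.

Suppose a chain from $\sigma'$ with at most $t-1$ moves avoids $Y'$ and yields $v$. Its actors lie outside $C$, so placing the given move in front produces a chain from $\sigma$. That chain has at most $t$ moves, avoids $Y(\sigma)$, and yields $v$. This contradicts the choice of $Y(\sigma)$. ∎

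#### 5.4.4 Proof of Theorem 5.1

It suffices to show $n\le2rb^4$. Suppose otherwise. Apply Lemma 5.6 with $W=\mathcal V\setminus\{v_0\}$ and sets $P_a$ of size $2rb^2$, obtaining a secure base $(P,h)$. Fix $v\in W$, and define levels with $m=b$ and $L=rb$.

Each guard contains at most half of $P$. A uniformly random $b$-subset of $P$ lies inside a given guard with probability at most $2^{-b}$. Since $|\Sigma|<2^b$, some $b$-subset $C$ lies inside none of the sets $Y(\sigma)$. Assign the value $v$ to all its members.

Run $C$ for $rb$ turns. At each state $\sigma$, give the turn to a member outside $Y(\sigma)$. By Lemma 5.8 the final level is nonnegative, so a solo read at the end does not return $v$.

However, some member has taken at least $r$ turns. All requests of its first write have been answered, so that write has returned by Lemma 3.1. We may reach $h$ by a $W$-clean execution, in which every write has returned. All writes in the run have value $v$. Weak regularity therefore requires the final read to return $v$, a contradiction. ∎

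#### 5.4.5 Proof of Theorem 5.2

Suppose that $|\mathcal V|>8b$ and $n>36b^7$. We will exhibit $2^b$ distinct states, contradicting $|\Sigma|<2^b$.

**Step 1: One base for many values.** Fix $\mathcal V'\subseteq\mathcal V\setminus\{v_0\}$ of size $8b$, and disjoint sets $P_1,\dots,P_{b^2}$ of $36b^5$ writers each. Lemma 5.6 assigns a secure base to each $W\subseteq\mathcal V'$. There are at most $b^22^b$ possible bases. Hence one base $(P,h)$ is $W$-secure for every $W$ in a family $\mathcal W$ with

$$|\mathcal W|\ \ge\ \frac{2^{8b}}{b^22^b}\ \ge\ 32^b\ >\ (8e)^b\ \ge\ \sum_{i\le b}\binom{8b}{i}.$$

The Sauer–Shelah lemma [13, 15] states that a family of more than $\sum_{i<b}\binom di$ subsets of a $d$-element set shatters some $b$-element set $U$. That is, every subset of $U$ is the intersection of $U$ with a member of the family.

Take such a set $U\subseteq\mathcal V'$. For each $v\in U$, choose $W_v\in\mathcal W$ with $W_v\cap U=\{v\}$. Let $\lambda_v$ and $Y_v$ be the levels and guards for $W_v$ and $v$, with $m=2b^3$ and $L=3$.

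**Step 2: Choosing a crew.** Each guard $Y$ has at most $6b^3$ members. For a uniformly random $m$-subset $C$ of $P$,

$$\Pr\big[|C\cap Y|\ge2b\big]\le\binom{m}{2b}\Big(\frac{|Y|}{|P|}\Big)^{2b}\le\Big(\frac{e\cdot2b^3}{2b}\cdot\frac{6b^3}{36b^5}\Big)^{2b}<2^{-2b}.$$

There are at most $b|\Sigma|<2^{2b}$ sets $Y_v(\sigma)$. We can thus fix $C$ so that

$$|C\cap Y_v(\sigma)|<2b\qquad\text{for all }v\in U,\ \sigma\in\Sigma.\tag{1}$$

Split $C$ into groups $C_v$, $v\in U$, each of size $2b^2$. Assign the value $v$ to the members of $C_v$.

**Step 3: A run for each target vector.** Fix $\vec t=(t_v)_{v\in U}\in\{1,3\}^U$. We construct a run of $C$ one turn at a time. Let $\sigma_v$ denote the state just after the latest turn of a member of $C_v$, or $h$ if there has been none.

A writer $x\in C_v$ is *eligible* if:

- $x\notin Y_u(\sigma_u)$ for every $u\in U\setminus\{v\}$;
- its next turn would lead to a state $\sigma'$ with $\lambda_v(\sigma')\ge t_v$.

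As long as there is an eligible writer, give the next turn to one.

The second rule and $\lambda_v(h)=3$ ensure that $\lambda_v(\sigma_v)\ge t_v$ at all times. The turns since $\sigma_v$ belong to writers with values in $U\setminus\{v\}$, so together they form a single $W_v$-move. By the first rule, none of its actors is in $Y_v(\sigma_v)$. Lemma 5.8 shows that every state $\sigma$ between turns satisfies

$$\lambda_v(\sigma)\ \ge\ t_v-1\ \ge\ 0\qquad\text{for all }v\in U.\tag{2}$$

In particular, no solo read in the run returns a value in $U$.

**Step 4: The run is finite.** Suppose it is infinite. Append it to an execution that reaches the base, and regard each writer that takes only finitely many turns as eventually failed. The resulting execution is fair, because requests are served oldest first.

Some writer takes infinitely many turns. Each of its writes returns, after which it becomes idle and invokes another. Hence infinitely many writes return.

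Only finitely many writes have values outside $U$. Yet infinitely many reads return values outside $U$, and since $\mathcal V$ is finite, one such value is returned infinitely often. This contradicts eventual consistency.

**Step 5: The final state determines $\vec t$.** Let $\sigma$ be the final state, and fix $v\in U$. By (1), the $b$ sets $Y_v(\sigma)$ and $Y_u(\sigma_u)$, $u\ne v$, together contain fewer than $2b^2$ members of $C$. Choose $x\in C_v$ outside all of them.

No writer is eligible, so the next turn of $x$ would lead to a state $\sigma'$ with $\lambda_v(\sigma')\le t_v-1$. This turn is a $W_v$-move, and $x\notin Y_v(\sigma)$. Lemma 5.8 gives $\lambda_v(\sigma)\le t_v$. Together with (2), we obtain

$$\lambda_v(\sigma)\in\{0,1\}\ \text{ if }t_v=1,\qquad \lambda_v(\sigma)\in\{2,3\}\ \text{ if }t_v=3.$$

The functions $\lambda_v$ do not depend on $\vec t$. The $2^b$ target vectors therefore lead to distinct states, which is the required contradiction.

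We conclude that $b\ge\min\{|\mathcal V|/8,(n/36)^{1/7}\}$, and the theorem follows. ∎

## 6 An Algorithm with Finite-State Servers

### 6.1 Statement of Theorem 6.1

The notation $O_f(\cdot)$ hides factors that depend only on $f$.

**Theorem 6.1.** *For $N\ge2f+1$, there is a weakly regular, eventually consistent algorithm $A$ with stateless clients such that each operation issues $O_f(n)$ requests and*

$$\mathit{TotalStorage}(A)=O_f\big(\min\{|\mathcal V|\log(n+1),\ n+\log|\mathcal V|\}\big).$$

We use one known construction. A *snapshot object* is an array that supports atomic writes to single words and atomic scans of the whole array. The following fact is obtained by composing the bounded emulation of [5] with the bounded wait-free multi-writer registers of [12] and snapshots of [1].

**Fact 6.2.** *A set of $2f+1$ processes joined by FIFO channels can emulate an atomic multi-writer snapshot object with $O_f(1)$ words of $w$ bits, with these properties.*

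1. *Each process state and each message has $O_f(w)$ bits, and each channel holds $O_f(1)$ messages.*
2. *Suppose that, during some interval, a set $Q$ of $f+1$ processes react to messages at once, and messages between them take at most one time unit. Then no operation of a member of $Q$ remains in progress for more than $O_f(1)$ units of that interval, regardless of delays or crashes outside $Q$.*

### 6.2 Informal Description

Each of $2f+1$ servers hosts one process of Fact 6.2, which we call its *agent*. Servers cannot gossip, so clients carry the agents' messages. The agents keep no timestamps for individual clients.

A writer also sends votes for its value. Only a bounded number of old requests can be in transit. An agent that receives more votes for a value than this number knows that one of them was sent recently, and it may publish the value. The same test protects the messages between agents.

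### 6.3 The Algorithm

Only servers $1,\dots,2f+1$ are used. Each client has one *thread* for every set $Q$ of $f+1$ of these servers. The total number of threads is

$$k=(n+1)\binom{2f+1}{f+1}.$$

A thread has at most one outstanding request, even across operations.

**Links.** For each pair of servers, each endpoint displays a *packet* for the other, consisting of a bit and a list of messages. Initially the lists are empty, the lower-numbered server displays bit 1, and the higher-numbered server displays bit 0. The lower-numbered server *expects* a bit equal to its own. The higher-numbered server expects a bit different from its own.

A thread *relays* from $i$ to $j$ by fetching the packet that $i$ displays for $j$ and sending a copy to $j$. Server $j$ ignores copies whose bit it does not expect. It processes the others using a candidate and a count for this link, as in the majority rule of [7]:

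- If the count is zero, the copy becomes the candidate and the count becomes one.
- Otherwise the count increases by one if the copy equals the candidate, and decreases by one if it does not.

When the count reaches $k+1$, server $j$ *accepts* the candidate. It clears the count, passes the messages to its agent, and runs the agent until it must wait. It then flips its own bit and displays the messages queued for $i$ as its new packet.

**Votes.** Each server has a ballot box, which its agent can reset. The box retains the first value it *certifies* after a reset. We use the smaller of two implementations:

- Keep one counter per value, and certify $v$ on receiving $k+1$ votes for $v$.
- Keep one bit per thread, and certify the value in a thread's second vote.

In either case, certification of $v$ implies that some thread has delivered two votes since the reset, the later one for $v$. Also, $k+1$ votes by one thread for one value ensure that some value is certified.

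**Agents.** Agent $j$ owns two *slots*, $(j,0)$ and $(j,1)$. The snapshot object contains:

- a word $\mathit{val}[z]\in\mathcal V\cup\{\bot\}$ for each slot $z$;
- a word $\mathit{last}[T]\in T$ for each nonempty set $T$ of slots.

Initially $\mathit{val}[(j,0)]=v_0$ and $\mathit{val}[(j,1)]=\bot$. The other words are arbitrary. Each agent repeats the following *attempt*, alternating between its slots and starting with $z=(j,1)$.

1. Write $\bot$ to $\mathit{val}[z]$.
2. Write $z$ to $\mathit{last}[T]$ for every $T$ containing $z$.
3. Reset the ballot box.
4. Scan. Let $T$ be the set of slots whose value is not $\bot$, and set the local variable $\mathit{result}_j$ to $\mathit{val}[\mathit{last}[T]]$ from this scan. Repeat this line until the box has certified a value $v$.
5. *Publish* $v$ by writing it to $\mathit{val}[z]$.

Each agent always has a slot whose value is not $\bot$, so line 4 is well defined.

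**Clients.** A *sweep* of the thread for $Q$ relays once between every ordered pair of distinct servers in $Q$. A writer's sweep also sends one vote for its value to each server in $Q$. A *round* consists of $2k+1$ sweeps.

On an invocation, every thread sets out to perform $K$ rounds, where $K=O_f(1)$ is given by Lemma 6.4. A reader's thread then fetches $\mathit{result}_j$ from one server $j\in Q$. The operation returns as soon as one thread finishes, and a read returns the value that this thread fetched. All threads then stop issuing requests, and the client discards late responses.

### 6.4 Formal Proof of Theorem 6.1

**Lemma 6.3.** *The two endpoints of each link accept alternately, and each accepts the packet currently displayed by the other. During each round of a thread for $Q$, every link within $Q$ has an acceptance.*

*Proof.* We prove the first statement by induction on acceptances. Consider the period since $j$ last accepted from $i$, or since the start. In this period, $i$ displays the bit expected by $j$ only when it is $j$'s turn to accept. Its packet then stays fixed until $j$ accepts.

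At most $k$ copies were fetched before the period and delivered during it, one per thread. A candidate with count $k+1$ must therefore equal a copy fetched during the period. That copy has the expected bit, so it is the current packet and it is $j$'s turn.

For the second statement, suppose it remains $j$'s turn throughout a round. Let $\Phi$ be the count if the candidate equals the current packet, and minus the count otherwise. At the start of the period $\Phi=0$. Each copy of the current packet raises $\Phi$ by one. At most $k$ other copies are counted, and each lowers $\Phi$ by at most one. The round supplies $2k+1$ copies of the current packet, so $\Phi$ reaches $k+1$, a contradiction. ∎

The links thus implement FIFO channels, and the agents' snapshot object is atomic.

**Lemma 6.4.** *There is $K=O_f(1)$ such that, during any $K$ rounds of a thread for $Q$, every agent in $Q$ starts and completes a scan in line 4 and records its result. If the thread belongs to a writer, every agent in $Q$ also starts and completes an attempt.*

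*Proof.* A queued message is delivered within three acceptances on its link. By Lemma 6.3, messages within $Q$ therefore take a bounded number of rounds. Fact 6.2 shows that each snapshot operation of an agent in $Q$ takes $O_f(1)$ rounds.

An agent performs only $O_f(1)$ operations between successive scans in line 4. This proves the first statement.

If the thread belongs to a writer, one full round after a reset suffices to certify a value. Each attempt then lasts $O_f(1)$ rounds. Choose $K$ large enough for the current attempt and the next one to finish. ∎

**Lemma 6.5.** *Suppose an attempt $e'$ finishes before a scan in line 4 begins. Then the value selected by that scan was published by an attempt $e$ whose line 2 did not finish before $e'$ began.*

*Proof.* Order the snapshot operations by their linearization. Among the attempts of the agent that performed $e'$, let $e''$ be the last to publish before the scan. This is $e'$ or a later attempt. Its slot $z''$ is cleared only after the agent's next publication. Hence $z''$ belongs to the set $T$ computed by the scan and still holds the value published by $e''$.

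Let $z=\mathit{last}[T]$ be the selected slot. Suppose its value is initial, or was published by an attempt $e$ whose line 2 finished before $e'$ began. Then $z\ne z''$. No later attempt in slot $z$ has written a word $\mathit{last}[\cdot]$ before the scan, since it would first have erased that value.

Consequently $e''$ wrote $z''$ to $\mathit{last}[T]$ after all writes of $z$ to that word preceding the scan. The scan cannot find $\mathit{last}[T]=z$, a contradiction. ∎

We now verify the assertions of the theorem.

*Liveness.* Some set $Q$ contains no failed server. At a non-failed client, the thread for $Q$ has all its requests answered, including one left from an earlier operation. The operation therefore returns.

*Weak regularity.* Consider an attempt $e$ that publishes $v$. Some thread delivered two votes after its line 3, the later one for $v$. That vote was issued after the earlier one was answered. It therefore belongs to a write $w_e$ of $v$ that was in progress after line 3 of $e$ and was invoked before line 5.

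By Lemma 6.4, a read returns the result of a scan performed within the read. Suppose this scan selects the value published by $e$. Then $w_e$ was invoked before the read returned.

If a write $w'$ followed $w_e$ and preceded the read, Lemma 6.4 would give a complete attempt $e'$ within $w'$. Line 2 of $e$ would have finished before $e'$ began, contradicting Lemma 6.5. The same two lemmas show that the scan selects the initial contents of a slot only if no invoked write precedes the read.

*Eventual consistency.* If $u$ is written finitely often, it receives finitely many votes. Only finitely many attempts then publish $u$. If infinitely many writes return, one of them is invoked after all these publications. By Lemmas 6.4 and 6.5, no read following that write returns $u$.

*Cost.* Idle clients retain nothing. An operation has $O_f(1)$ threads, each issuing $O_f(k)=O_f(n)$ requests. The agent and links at a server use $O_f(\log|\mathcal V|+\log(n+1))$ bits. Its ballot box uses $O_f(\min\{|\mathcal V|\log(n+1),\,n+\log|\mathcal V|\})$ bits. Summing over the $2f+1$ servers completes the proof. ∎

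## 7 Concluding Remarks

We asked how much storage lies in the term that is neglected when values grow long. For deterministic request–response algorithms with fixed $N\ge2f+1$ and $f\ge1$, the results are as follows.

- A weakly regular bit with $n$ writers costs $\Theta(\log n)$ bits.
- With stateless clients, attaining that cost requires nearly linearly many requests per write in the worst case.
- With stateless clients and $n\ge|\mathcal V|^7$, a weakly regular, eventually consistent register costs between $|\mathcal V|/8-1$ and $O(|\mathcal V|\log n)$ bits. The lower bound also applies to atomic registers.

Several questions remain open. We do not know whether client memory between operations, or server gossip, can avoid the exponential cost. We also do not know whether Theorem 5.2 holds under weak regularity alone, or whether the bound of Theorem 6.1 can be achieved with atomicity. Finally, we have not optimized the exponents $1/4$ and $1/7$.
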